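# The Sensing Budget of a Spectrum Band Filled by Its Own Secondary Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a randomly placed fraction $\epsilon$ of a band is vacant, a cognitive radio needs on the order of $1/\epsilon$ samples to find a spectrum hole. We determine how far this cost falls when the radios themselves cause the congestion. Each of $n$ channels is initially free with probability $\rho$. Identical secondary users arrive one at a time, exchange no messages, take noisy energy samples, and claim one channel each, which they do not release. Every user must succeed with probability tending to one until only $\epsilon n$ holes remain. Assume that $L=\ln(\rho/\epsilon)\to\infty$ and $n\epsilon\ge L^4$. If active users are received with power at least a fixed $\gamma>0$, the least possible sampling budget per user is asymptotically

$$\frac{\ln(\rho/\epsilon)}{\rho\,\big(\gamma-\ln(1+\gamma)\big)}.$$

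For $\rho=1$ we also find the budget within an asymptotic factor of two for every power sequence bounded away from zero. It is asymptotically $2\log_2\ln(1/\epsilon)$ once the power grows faster than $L/\ln L$.

## I. Introduction

### A. Background

A secondary user must locate a vacant channel, or *spectrum hole*, before it transmits. Tajer, Castro and Wang [1] studied this task in congested bands. They expect holes to become scarce because many unlicensed users will compete for them, and they consider ad-hoc networks in which each user senses alone. Their analysis then takes the channels to be vacant independently with a small probability $\epsilon$.

If secondary users cause the congestion, however, the positions of the remaining holes depend on the sensing procedure that those users ran. A procedure might therefore leave the last holes where later users can find them quickly. This has to be done with very little information. A user does not know how many others preceded it, cannot tell a primary signal from a secondary one, and sees occupancy only through noise. The only trace it leaves is the channel it takes. We ask how much agility can be gained under these conditions.

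### B. Related Works

The procedure of [1] distills the band in several cycles, using a budget proportional to $n$ and signal powers that grow with $n$. Tajer and Poor [2] develop this approach for general rare events. For independent occupancy, Lai *et al.* [3] identify the optimal sequential search. Malloy, Tang and Nowak [4] show that its expected cost is of order $1/\epsilon$ and that this order is necessary. Work on competing secondary users, such as [5], bounds the regret of a fixed group that learns the channel statistics, which is a different objective.

The closest results concern hash tables. Farach-Colton, Krapivin and Kuszmaul [6] fill an initially empty table to load $1-\epsilon$ using error-free probes. Their *elastic hashing* takes $O(\log(1/\epsilon))$ expected probes per insertion, with an insertion rule that knows how full the subarrays are. Their *funnel hashing* needs no such knowledge and takes $O(\log^2(1/\epsilon))$ expected probes, which is optimal among rules that accept the first free slot they see. Non-greedy insertion has since been studied for linear probing [7], again with exact probes.

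We borrow from [6] the division into geometrically shrinking levels, which has precursors in [8], [9], and the idea that users bound for one level should search the preceding one. Our clock adapts probabilistic counting [10]. Changing the state of one coordinate is a standard route to lower bounds in noisy testing [11], and we combine it with the deletion of a user from the history. We know of no earlier bounds for the filling problem with noisy observations.

### C. Contribution

We keep the observation model of [1] and let the users generate the occupancy. They arrive sequentially, take one channel each, and do not leave. Write

$$L=\ln(\rho/\epsilon),\qquad D=\gamma-\ln(1+\gamma),$$

and let $x_n\doteq y_n$ mean $x_n/y_n\to1$. For $L\to\infty$ and $n\epsilon\ge L^4$ we prove the following.

1. Every reliable procedure needs $(1-o(1))L/(\rho D)$ samples per user, even in expectation (Theorem 1). If $\rho\to0$, this remains true when users share all their observations (Corollary 1).
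2. For every fixed $\gamma>0$, autonomous users attain this bound under a hard limit on each user's samples (Theorem 2).
3. For $\rho=1$ and $\gamma$ bounded away from zero, the optimal hard budget lies asymptotically between the maximum and the sum of $L/D$ and $2\log_2L$ (Theorem 3).

For example, take $\epsilon=n^{-2/3}$, as in the simulations of [1], and fix $\rho$ and $\gamma$. The optimal budget is then $\doteq 2\ln n/(3\rho D)$, while the best search under independent occupancy needs order $n^{2/3}$. This does not contradict [4], because the occupancy is no longer independent. Remark 2 shows that the gain is lost if channels are continually released at random.

Section II states the problem and Section III gives the lower bound. Section IV presents the matching procedure and the effect of power, and Section V concludes.

## II. System Descriptions and Problem Statement

### A. System Setup

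The band has channels $1,\dots,n$. A *configuration* $z\in\{0,1\}^n$ has $z_i=1$ if channel $i$ is occupied. Initially, primary users occupy the channels independently with probability $1-\rho$, where $0<\rho\le1$.

As in [1], a measurement of channel $i$ is complex Gaussian with mean zero and variance $1+pz_i$. Its energy is therefore

$$Y=(1+pz_i)E,$$

where $E$ is a fresh standard exponential variable. The power $p$ is unknown and satisfies $p\ge\gamma$. It may depend on the channel and on the past. Let $f_0$ be the density of $Y$ on a hole and $f_1$ its density on an occupied channel with $p=\gamma$. The log-likelihood ratio is

$$\varphi(y)=\ln\frac{f_1(y)}{f_0(y)}=\frac{\gamma y}{1+\gamma}-\ln(1+\gamma),$$

and its mean under $f_1$ is $D$.

Secondary users arrive in an unending sequence. Each takes at most $B$ samples from adaptively chosen channels, and then selects one channel or abstains. A user that selects a hole *succeeds*, and that channel is occupied from then on. Otherwise the user *fails* and the configuration is unchanged.

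All users run the same procedure with independent private randomness. They know $n,\rho,\epsilon,\gamma$ and the channel labels. They have no arrival index, common time or messages.

### B. Spectral Monitoring Goal

The parameters may depend on $n$, and we assume throughout that

$$L\to\infty,\qquad n\epsilon\ge L^4. \tag{1}$$

A procedure is *reliable* if there are $\delta_n\to0$ for which the following holds under every admissible choice of powers. With probability at least $1-\delta_n$, every user that arrives while more than $\epsilon n$ holes remain has failure probability at most $\delta_n$, conditionally on the past.

We seek the least budget $B$ of a reliable procedure. All inequalities are meant for large $n$, and "w.h.p." means with probability tending to one.

## III. Limits on Spectrum Detection

### A. Symmetric Procedures

Procedures that treat all channels alike, such as that of [1], gain nothing from the new model.

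**Remark 1.** *A reliable procedure that is invariant under permutations of the channels has $B\ge(1-o(1))/\epsilon$.*

Indeed, take $p\equiv\gamma$. The first configuration with $v=\lfloor\epsilon n\rfloor+1$ holes is uniformly distributed. Until the next user touches a hole, it behaves as it would in a full band. It samples or selects at most $B+1$ channels, so it succeeds with probability at most $(B+1)v/n$.

### B. Arbitrary Procedures

For a finite adapted sequence of events, let $X$ be the number that occur. Their *intensity* $\Pi$ is the sum of their conditional probabilities given the past, so that $\mathbb EX=\mathbb E\Pi$. We use the following form of the Chernoff bound [12].

**Lemma 1.** *Let $k,\mu>0$. The quantity $(\mu/k)^ke^{k-\mu}$ bounds $P(X\ge k,\ \Pi\le\mu)$ when $k\ge\mu$, and bounds $P(X\le k,\ \Pi\ge\mu)$ when $k\le\mu$.*

*Proof.* For $s>0$, the partial sums give a nonnegative supermartingale $s^{X_t}e^{-(s-1)\Pi_t}$. Apply Markov's inequality with $s=k/\mu$. ∎

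**Theorem 1 (Necessary Budget).** *Under (1), for any sequence $\gamma>0$, every reliable procedure satisfies*

$$B\ge(1-o(1))\frac{L}{\rho D}.$$

*This holds even if $B$ bounds only the expected number of samples of each user.*

*Proof.* Take $p\equiv\gamma$, fix $\xi\in(0,1/10)$, and follow the first $N=\lceil(1+\xi)\rho n\rceil$ users. Let $A$ be the event that they leave at most $\epsilon n$ holes.

Initially there are $(1+o(1))\rho n$ holes w.h.p. If $A$ fails, then apart from an event of probability $\delta_n$ the successes have intensity at least $(1-\delta_n)N$. Their number cannot exceed the initial number of holes, so Lemma 1 gives $P(A)\to1$. Consequently, w.h.p. at most $(\xi+o(1))\rho n$ of the $N$ users fail.

Call a channel *clean* if it is occupied after user $N$ and was never selected while occupied. W.h.p. at least $(1-\xi-o(1))n$ channels are clean.

Let $\Lambda_i$ be the sum of $\varphi(Y)$ over the samples taken from channel $i$ while it is occupied. Let $z^t$ be the configuration after $t$ users, and let $\pi_i(z)$ be the probability that a user facing $z$ selects $i$. Put

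$$\Gamma_i=\sum_{t\le N}\pi_i(z^{t-1})\,\mathbf 1\{z^{t-1}_i=0\}.$$

A hole is filled at most once, so $\mathbb E\Gamma_i\le1$ and $P(\Gamma_i>1/\xi)\le\xi$. Set $\ell=L-\ln(4/\xi^2)$ and

$$A_i=A\cap\{i\text{ is clean},\ \Gamma_i\le1/\xi,\ \Lambda_i\le\ell\}.$$

We claim that

$$\sum_iP(A_i)\le\xi n. \tag{2}$$

A user's *record* $\omega$ consists of its random seed and its sample values $y_1,y_2,\dots$. The record determines the sampled channels $i_1,i_2,\dots$ and the selection. In configuration $z$ it has density $g(\omega\mid z)=\prod_k f_{z_{i_k}}(y_k)$, with respect to a measure that depends neither on $z$ nor on the user. A history $h=(z^0,\omega_1,\dots,\omega_N)$ thus has density

$$q(h)=P(z^0)\prod_tg(\omega_t\mid z^{t-1}).$$

Let $F_i^t$ be the event that, after $t$ users, $i$ is a hole and there are at most $\epsilon n+1$ holes. Then $\sum_iP(F_i^t)\le\epsilon n+1\le2\epsilon n$. We split $A_i$ according to who occupies $i$.

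*A primary user occupies $i$.* Nobody selects $i$. Make $i$ initially vacant and keep all the records. This maps $h$ injectively to a history $h'\in F_i^N$, and $q(h)=\frac{1-\rho}{\rho}e^{\Lambda_i}q(h')$. This case contributes at most $e^\ell P(F_i^N)/\rho$.

*Secondary user $t$ occupies $i$.* No other user selects $i$. Delete $\omega_t$. Because users do not know their indices, the result $h'$ is a history of $N-1$ users. Its later configurations differ from those of $h$ only in that $i$ stays vacant. Hence $h'\in F_i^{N-1}$ and

$$q(h)=e^{\Lambda_i}\,g(\omega_t\mid z^{t-1})\,q(h').$$

Fix $h'$ and $t$, which determine $z^0,\dots,z^{t-1}$. Bound $e^{\Lambda_i}$ by $e^\ell$ and integrate $g$ over the records $\omega_t$ that select $i$. The integral is $\pi_i(z^{t-1})$. The condition $\Gamma_i\le1/\xi$ permits only those $t$ with $\sum_{s\le t}\pi_i(z^{s-1})\le1/\xi$ along $h'$. The sum of $\pi_i(z^{t-1})$ over these $t$ is at most $1/\xi$. This case therefore contributes at most $e^\ell P(F_i^{N-1})/\xi$.

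Together the two cases give

$$\sum_iP(A_i)\le2\epsilon n\,e^\ell(1/\rho+1/\xi)\le4ne^{\ell-L}/\xi=\xi n,$$

which is (2). It follows that $\sum_iP(\Lambda_i>\ell)\ge(1-3\xi-o(1))n$.

Since $\mathbb Ee^{-\Lambda_i}\le1$, the negative part of $\Lambda_i$ has mean at most $1$. By Wald's identity, $\mathbb E\Lambda_i$ is $D$ times the expected number of samples that enter $\Lambda_i$. Therefore

$$DNB\ \ge\ \sum_i\mathbb E\Lambda_i\ \ge\ (1-3\xi-o(1))n\ell-n .$$

Let $n\to\infty$ and then $\xi\to0$. ∎

**Corollary 1 (Collaborative Sensing).** *If also $\rho\to0$, the bound holds even when every user knows its index and all earlier records.*

*Proof.* W.h.p. all but $o(n)$ channels are now clean and held by primary users. Only the first case above is needed, and it remains valid when a user's actions depend on earlier records. ∎

## IV. Adaptive Spectrum Detection

### A. Adaptive Sensing Procedure

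The proof of Theorem 1 shows that almost every occupied channel must accumulate about $L$ units of log-likelihood. To match it, the users must share this work almost without waste, although none of them can report what it has checked.

We cut the band into short segments and use *the number of holes left in a segment as a counter*. Its value tells a user which earlier channels to inspect. A user that finds a forgotten hole there takes it. Otherwise it takes a hole in the segment, which advances the counter to the next task. The segments are grouped into levels that are filled in order, and a few reserved segments form a clock that shows the current level.

Fix $\gamma>0$ and set

$$\eta=\frac1{\ln L},\quad a=L^{1/4},\quad w=\Big\lceil\frac{\sqrt L}{\rho}\Big\rceil,\quad \lambda=\rho w,\quad J=\Big\lceil\frac{L+2}{\eta}\Big\rceil,$$

$$Q=\lceil L^{0.9}/\rho\rceil,\quad B_0=L^{0.95}/\rho,\quad u=2a+\ln(1/\rho),\quad\zeta=Le^{-a}.$$

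**Layout.** Form $\lfloor n/w\rfloor$ disjoint *segments* of $w$ channels. Reserve $J$ of them as clock segments $C_1,\dots,C_J$, and let $M=\lfloor n/w\rfloor-J$. For $1\le j\le J+1$, *level* $j$ consists of

$$M_j=\lfloor(e^\eta-1)e^{-j\eta}M\rfloor$$

of the other segments. Its expected initial number of holes is $h_j=\lambda M_j$. By (1), uniformly in $j$,

$$M_j\ge L^3,\qquad h_j\doteq\eta e^{-j\eta}\rho n. \tag{3}$$

**Inspection sets.** A *rank* is an integer $r$ with $\eta\lambda<r\le(1-\eta)\lambda$. For $j\le J$ put

$$k_j=\Big\lceil\frac{L-j\eta+10\eta L}{a\lambda}\Big\rceil,\qquad b_j=a+\frac{j\eta}{(1-\eta)\lambda}.$$

For $3\le j\le J$, list in lexicographic order the triples $(\sigma,r,i)$, where $\sigma$ is a segment of level $j$, $r$ is a rank and $1\le i\le k_j$. Deal them cyclically to the segments of level $j-2$. The *inspection set* $\mathcal I(\sigma,r)$ is the union of the $k_j$ segments that receive a triple $(\sigma,r,\cdot)$. For all other pairs $(\sigma,r)$ it is empty.

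Each $\sigma$ has $O(L^{3/4})$ triples, so by (3) they go to distinct segments. There are $(1-2\eta)\lambda+O(1)$ ranks, and $M_j/M_{j-2}=1-2\eta+o(\eta)$. Hence each segment of level $j-2$ receives $O(L^{3/4})$ triples, and it is inspected from at least

$$m_j=\lceil(1-5\eta)\lambda k_j\rceil\in[\eta L^{3/4},\,4L^{3/4}] \tag{4}$$

distinct segments of level $j$.

**Measurements.** The procedure uses three operations.

- A *test of strength $b$* samples one channel and sums $\varphi(Y)$. It reports "occupied" when the sum reaches $b$, and "vacant" when the sum falls to $-u$.
- A *scan* of $K$ channels tests them in order at a common strength $b$, stopping early after $\lceil\lambda\rceil$ reports of vacancy. It may use $(1+\eta)Kb/D+B_0$ samples.
- A *search* of a level makes up to $Q$ *probes* and stops at the first report of vacancy. A probe tests a uniformly random channel of the level at strength $1$. It may use $B_0$ samples, and it may begin only if the earlier probes of the search used at most $B_0$ in total.

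A user that would exceed one of these allowances *overruns* and abstains. Table I gives the procedure.

**Table I. The procedure run by every user**

| Step | Action |
|---|---|
| 1 | By binary search over $\{1,\dots,J\}$, using scans of strength $a$, look for the first clock segment that contains a hole. Call the result $j$. |
| 2 | If $j>1$, scan $C_{j-1}$ at strength $b_j$ and abstain if a vacancy is reported. A user that continues is *admitted to stage $j$*. |
| 3 | Search level $j$. If all $Q$ probes report "occupied", the user is *diverted* and tosses a coin with heads probability $\theta_j=10/M_j$. On heads, scan $C_j$ at strength $a$, select a reported vacancy and stop. On tails, search level $j+1$. In either case abstain if no vacancy is reported. |
| 4 | Scan, at strength $a$, the segment $\sigma$ that contains the channel found. Let $r$ be the number of reported vacancies. Abstain if $r=0$. |
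| 5 | Scan $\mathcal I(\sigma,r)$ at strength $a$. Select a vacancy reported there if there is one, and otherwise a vacancy reported in Step 4. |

Steps 1, 3 and 4 use $O(B_0\ln L)$ samples. Since $k_j$ is nonincreasing, Steps 2 and 5 use at most $(1+\eta)w(b_j+k_ja)/D+2B_0$. Moreover,

$$\lambda(b_j+k_ja)=j\eta+(L-j\eta)+O(\eta L).$$

Thus late users spend their samples on confirming that they are late, and early users spend theirs on inspection. At every stage the total is at most

$$B=(1+O(\eta))\,\frac{L}{\rho D}. \tag{5}$$

### B. Asymptotic Performance

The first lemma collects the properties of the measurements.

**Lemma 2.** *The following hold conditionally on the past, uniformly over configurations and powers. Scans have $K\le L/\rho$ and $b\ge a$.*

1. *A scan, a search, or a probe of any given channel overruns with probability $o(1)$.*
2. *A scan makes an incorrect report with probability at most $\zeta$. A search reports a false vacancy with probability at most $\zeta$.*
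3. *A scan of a set with $v$ holes reports all its channels occupied with probability at most $e^{-bv}$.*

*Proof.* See Appendix A. ∎

The *phase* is the least $j$ such that $C_j$ contains a hole, and the run *ends* when there is no such $j$. A user is *premature* if it is admitted to a stage greater than the phase at its arrival. An arrival is *regular* if the run has not ended and the following hold at that moment for every $j$.

- **(R0)** Initially, each clock segment had $(1\pm\eta)\lambda$ holes, level $j$ had $(1\pm0.1)h_j$ holes, and at most $\epsilon n/2$ holes lay outside levels $1,\dots,J-2$.
- **(R1)** At most $10h_j$ users have arrived in phase $j$.
- **(R2)** At most $h_j/100$ premature users have been admitted to stage $j$, and none of them has tossed heads.
- **(R3)** At most $h_j/4$ stage-$j$ users have been diverted in phase $j$.

The regular arrivals form an initial part of the sequence, with at most $11h_j$ of them in phase $j$. Let $G$ be the event that the run ends, that all arrivals until then are regular, and that in each phase $j$ at least $h_j/20$ stage-$j$ users are diverted.

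**Lemma 3.**

1. *Every regular arrival fails with conditional probability $o(1)$, uniformly.*
2. *Among regular arrivals, premature admissions to stage $j$ have intensity at most $\zeta h_j$.*
3. *$P(G)\to1$.*

*Proof.* See Appendix B. ∎

The next lemma shows that many weak inspections combine with essentially no loss in the exponent.

**Lemma 4.** *For $3\le j\le J$ and every channel $x$ of level $j-2$,*

$$P(G,\ x\text{ is a hole when phase }j\text{ ends})\le3\rho\,e^{-(L-j\eta+\eta L)}.$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Optimal Budget).** *Under (1), for every fixed $\gamma>0$, the procedure of Table I is reliable and has the hard budget $B\doteq L/(\rho D)$.*

*Proof.* The budget is (5). By Lemma 4 and (3), the expected number of holes left on $G$ in levels $1,\dots,J-2$ at the end of the run is at most

$$\sum_{j=3}^J3h_{j-2}\,e^{-(L-j\eta+\eta L)}=O\big(Le^{-\eta L}\epsilon n\big)=o(\epsilon n).$$

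By Markov's inequality and (R0), w.h.p. $G$ holds and the run ends with at most $\epsilon n$ holes. On that event, every user that finds more than $\epsilon n$ holes is a regular arrival, and Lemma 3(1) applies. ∎

By Corollary 1, pooling all observations therefore gives no first-order saving over autonomous sensing when $\rho\to0$ and $\gamma$ is fixed.

### C. Power Scaling

The analysis in [1] lets the power grow with $n$. In that case a second cost appears, which does not come from noise.

**Theorem 3 (Power Scaling).** *Assume (1), $\rho=1$, and $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. Every reliable procedure with a hard budget satisfies*

$$B\ge\max\{(1-o(1))L/D,\ \ 2\log_2L-7\},$$

*and some reliable procedure has a hard budget $B\le(1+o(1))(L/D+2\log_2L)$.*

*Proof.* See Appendices D and E. ∎

Hence the optimal budget is $\doteq L/D$ when $\gamma_0\le\gamma=o(L/\ln L)$, and $\doteq2\log_2\ln(1/\epsilon)$ when $\gamma=\omega(L/\ln L)$. The latter is below the $\Omega(\log(1/\epsilon))$ bound of [6]. That bound concerns the cost of later retrieving a key, which has no counterpart here.

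**Remark 2 (Departures).** Some restriction on departures is necessary for these gains. Take $p\equiv\gamma$, and suppose that after every arrival each occupied channel is released independently with probability $1/n$. Any $s=\lfloor n/(2B+2)\rfloor$ consecutive users sample or select at most $n/2$ channels. The event that a channel is untouched during this period is independent of its own release coins in the period. The expected number of holes afterwards is therefore at least $(n/2)(1-e^{-s/n})$. Keeping this number at $O(\epsilon n)$ requires $B=\Omega(1/\epsilon)$.

## V. Conclusions

When secondary users fill a band one at a time and keep their channels, the cost of finding a hole is logarithmic in the final scarcity of holes. Under (1) and at fixed power, it equals $\ln(\rho/\epsilon)/(\rho D)$ to first order, and no communication is needed to attain it. With strong signals and no primary users, it is doubly logarithmic. These statements are asymptotic. The lower-order terms and the error probabilities of our procedures decay slowly, and we make no claim about bands of moderate size.

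## Appendix A: Proof of Lemma 2

Let $S$ be the running sum of a test. On a hole $e^{S}$ is a martingale, and on an occupied channel $e^{-S}$ is a supermartingale. So a test misses a hole with probability at most $e^{-b}$, and it reports a false vacancy with probability at most $e^{-u}=\rho e^{-2a}$. This gives part 3.

The first missed hole of a scan must be among the first $\lceil\lambda\rceil$ holes tested. Part 2 follows from $\lceil\lambda\rceil e^{-a}+Le^{-2a}\le\zeta$ and $Q\le L/\rho$.

On an occupied channel the increments are at least $\gamma E-\ln(1+\gamma)$. The test thus lasts no longer than the first passage above $b$ of a walk with these increments. The overshoot of that walk is exponential with mean $\gamma$. By Wald's identities, for $b\ge1$ the passage time has mean $(b+\gamma)/D$ and variance $O(b)$. By Chebyshev's inequality, the occupied channels of a scan take more than $(1+\eta)Kb/D$ samples with probability $O(1/(\eta^2a))=o(1)$.

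On a hole the increments have negative mean and are bounded below, so a test takes $O(u)$ samples on average. It reports a vacancy with probability at least $1-1/e$. The holes of a scan therefore cost $O(\lambda u)=o(B_0)$ on average, and an entire search costs $O(Q+u)=o(B_0)$ on average. Markov's inequality completes part 1. ∎

## Appendix B: Proof of Lemma 3

*Part 1.* Consider a regular arrival in phase $j$. By (R2), no hole of a clock segment after $C_j$ has been taken, so correct reports lead to admission to stage $j$.

Holes of level $j+1$ can be taken only by diverted stage-$j$ users and by users of stages $j+1$, $j+2$ and $j+3$. By (R2) and (R3) there have been at most $h_j/4+4h_j/100$ such users. At least $h_{j+1}/2$ holes therefore remain in that level, which is a fraction $\rho/2$ of its channels. A search of the level finds nothing with probability at most $(1-\rho/4)^Q=o(1)$. By Lemma 2, with probability $1-o(1)$ the user selects a hole in $C_j$ or in one of the levels $j-2,\dots,j+1$.

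*Part 2.* In phase $j-1$ the segment $C_{j-1}$ has a hole. Each of the at most $11h_{j-1}$ regular arrivals is then admitted to stage $j$ with probability at most $e^{-a}$.

In earlier phases $C_{j-1}$ has at least $(1-\eta)\lambda$ holes. By Lemma 2(3), each of the at most $11\rho n$ regular arrivals is then admitted with probability at most $e^{-b_j(1-\eta)\lambda}\le e^{-a-j\eta}$. By (3), the total is $O(e^{-a}h_j/\eta)\le\zeta h_j$.

*Part 3.* The expected initial number of holes outside levels $1,\dots,J-2$ is at most $e^{2\eta-2}\epsilon n+O(J\lambda)\le\epsilon n/4$. Chernoff bounds show that (R0) holds w.h.p. If (R0) holds and $G$ fails, the regular arrivals must cause one of the following events for some $j$.

- *(R1) is violated.* Successes in $C_j$ and levels $j-2,\dots,j+1$ then have intensity at least $9h_j$, although these sets initially hold at most $5h_j$ holes. By Lemma 1 this has probability $e^{-\Omega(h_j)}$.
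- *(R2) is violated.* By part 2 and Markov's inequality, this has probability at most $100\zeta+\zeta h_j\theta_j=O(\lambda\zeta)$.
- *(R3) is violated.* Just before its toss, a stage-$j$ user diverted in phase $j$ has probability at least $0.9\theta_j$ of filling a hole of $C_j$. These events then have intensity at least $2.25\lambda$, while at most $(1+\eta)\lambda$ occur. This has probability $e^{-\Omega(\lambda)}$.
- *Phase $j$ ends after fewer than $h_j/20$ such diversions.* At least $(1-\eta)\lambda$ heads then occur with intensity at most $\lambda/2$. This has probability $e^{-\Omega(\lambda)}$.

Since $J=O(L\ln L)$, the sum of these bounds tends to zero. ∎

## Appendix C: Proof of Lemma 4

Condition on $x$ being initially vacant, which has probability $\rho$, and write $m=m_j$. By (4) there are distinct segments $\sigma_1,\dots,\sigma_m$ of level $j$ and ranks $r_1,\dots,r_m$ with $x\in\mathcal I(\sigma_i,r_i)$.

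Let $U$ be the union of the $\sigma_i$, of all their inspection sets, and of the segments of level $j+2$ that have some $\sigma_i$ in an inspection set. Then $U$ consists of $O(mL^{3/4})$ segments. Put $H=m\lambda L^{0.8}$, so that $2L\le H=O(L^{2.05})$.

**Step 1: most counters start high.** Let $F_1$ be the event that initially $U$ has more than $H$ holes, or more than $\eta m$ of the $\sigma_i$ have fewer than $(1-\eta)\lambda$ holes. The mean number of holes in $U$ is $o(H)$. Independence and Chernoff bounds give

$$P(F_1)\le e^{-H}+2^me^{-\eta^3m\lambda/2}\le e^{-2L},$$

because $H/L\to\infty$ and $\eta^3m\lambda\ge\eta^4L^{5/4}$. From now on fix an initial configuration outside $F_1$.

**Step 2: most counters finish low.** Let $F_2$ be the event that $G$ holds and more than $\eta m$ of the $\sigma_i$ have more than $\eta\lambda$ holes when phase $j$ ends. On $F_2$, the $\sigma_i$ together contain more than $\eta^2m\lambda$ holes throughout that phase.

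Consider the probes of level $j$ made by regular stage-$j$ users in phase $j$. With each probe associate the event that it hits a hole of some $\sigma_i$, reports it, and leads its user to select a hole of $U$. Level $j$ has $h_j/\rho$ channels. By Lemma 2, while the $\sigma_i$ contain more than $\eta^2m\lambda$ holes, this event has conditional probability at least

$$\frac{\eta^2m\lambda\rho}{h_j}\,\big(1-e^{-1}-o(1)\big)\ge\frac{\eta^2m\lambda\rho}{2h_j}.$$

On $G$ there are at least $Qh_j/20$ such probes. On $F_2$ the intensity is thus at least $\eta^2m\lambda L^{0.9}/40\ge10H$. At most $H$ of the events can occur, so Lemma 1 gives $P(F_2)\le e^{-H}\le e^{-2L}$.

**Step 3: counters rarely pass a vacant $x$.** Say that a regular arrival in a phase at most $j$ commits a *lapse* if, for some $i$, it selects a hole of $\sigma_i$ while $\sigma_i$ has exactly $r_i$ holes and $x$ is vacant.

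Suppose that $G$ holds, $F_2$ does not, and $x$ is vacant when phase $j$ ends. Then at least $(1-2\eta)m$ of the $\sigma_i$ have gone from at least $r_i$ holes to fewer than $r_i$. Hence at least $(1-2\eta)m$ lapses have occurred.

We bound their intensity. A search of level $j'\in\{j,j+2\}$ returns a channel of $U$ with conditional probability at most

$$\frac{Q\,(H+|U|e^{-u})}{wM_{j'}}\le\frac{L^3}{h_j},$$

where $|U|$ counts channels and $|U|e^{-u}\le H$. A lapse can arise in two ways.

1. *The user reaches $\sigma_i$ by searching level $j$.* It then belongs to stage $j-1$ or $j$. By (R1) and Lemma 3(2), such admissions have intensity at most $23h_j$ up to the end of phase $j$. If its reports in Steps 4 and 5 of Table I were all correct, it would obtain $r=r_i$ and would then overrun or find a vacancy in $\mathcal I(\sigma_i,r_i)$. It would not select in $\sigma_i$. A lapse therefore requires an incorrect report, which has conditional probability at most $2\zeta$.
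2. *The user reaches $\sigma_i$ through an inspection set.* Its search of level $j+2$ then returned a channel of $U$. It belongs to stage $j+1$ or $j+2$, so it is premature. Such admissions have intensity at most $2\zeta h_j$.

The lapses thus have intensity at most $48L^3\zeta$. By Lemma 1, at least $(1-2\eta)m$ of them occur with probability at most

$$\big(L^5e^{-a}\big)^{(1-2\eta)m}\le e^{-(1-3\eta)ma}.$$

By (4) and the definition of $k_j$,

$$(1-3\eta)ma\ge(1-8\eta)(L-j\eta+10\eta L)\ge L-j\eta+\eta L.$$

Adding the bounds of the three steps and multiplying by $\rho$ proves the lemma. ∎

## Appendix D: Proof of the Lower Bound in Theorem 3

The first term is Theorem 1. The second is a counting bound in the spirit of the $\Omega(\log^2(1/\epsilon))$ bound for greedy hashing in [6].

Take $p\equiv\gamma$, and assume $2^B\le L^2$, since otherwise there is nothing to prove. Include a user's exponential noise variables in its seed. Given the seed, each sample is a function of one occupancy bit. The user is then a binary decision tree of depth at most $B$. It therefore selects from a *list* of at most $2^B$ channels that depends only on its seed.

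Let $q_i$ be the probability that $i$ is on the list, and order the channels so that $q_1\ge q_2\ge\cdots$. We claim that

$$q_v\ge\frac{L}{32v}\qquad\text{for all integers }v\in[\sqrt\epsilon\,n,\ n/2]. \tag{6}$$

Suppose that (6) fails for some $v=v_n$ along a subsequence. By reliability and Lemma 1, w.h.p. the band reaches exactly $2v$ holes, and the next $4v$ users leave at most $\epsilon n$.

Condition on the history up to the first moment with $2v$ holes. Choose $v$ of these holes with indices above $v$, and let $X$ count those that are on none of the next $4v$ lists. These lists are independent and identically distributed, so

$$\mathbb EX\ge v(1-q_v)^{4v}\ge ve^{-L/4}\ge\epsilon^{3/4}n.$$

The Efron–Stein inequality [13, Ch. 3] states that a function $X$ of independent inputs satisfies $\operatorname{Var}X\le\sum_t\mathbb E(X-X_t)^2$, whenever $X_t$ does not depend on input $t$. Let $X_t$ be the count with list $t$ omitted. Then $0\le X_t-X\le L^2$, and $\sum_t(X_t-X)$ counts the chosen holes that are on exactly one list. The mean of that count is at most $\frac{4vq_v}{1-q_v}\mathbb EX\le L\,\mathbb EX$.

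Thus $\operatorname{Var}X\le L^3\,\mathbb EX=o((\mathbb EX)^2)$ by (1). So $X>\epsilon n$ w.h.p. These holes all survive, which is a contradiction. Summing (6) gives

$$2^B\ge\sum_iq_i\ge\frac L{32}\Big(\frac L2-O(1)\Big)\ge\frac{L^2}{128}.\qquad∎$$

## Appendix E: Proof of the Upper Bound in Theorem 3

Use the layout of Section IV-A with $\eta=1/100$ and $w=\lambda=\lceil10L\rceil$, keeping the formulas for $J$, $M_j$, $h_j$ and $\theta_j$. Now $J=O(L)$, $h_j=\Theta(e^{-j\eta}n)=\Omega(\epsilon n)$, and $h_{j+1}\ge0.98h_j$. A segment is *open* if its last channel is vacant, and *closed* otherwise.

**Measurements.** If $\gamma\ge\sqrt L$, a *quick test* compares one sample with $\ln L$. Otherwise it compares the mean of $\lceil c\ln L\rceil$ samples with $1+\gamma_0/2$. For a suitable $c=c(\gamma_0)$, it errs with probability at most $(\ln L)/\sqrt L$ in both cases.

Let $s_0=\lceil\ln\ln L\rceil$. A *confirmation of strength $b$* takes $\lceil(1+s_0^{-1/4})b/D\rceil+s_0$ samples and passes if $\sum\varphi(Y)\ge b$. A hole passes with probability at most $e^{-b}$. By Chebyshev's inequality, an occupied channel fails with probability at most $4(\gamma/D)^2/\sqrt{s_0}$. This is $o(1)$ because $\gamma/D$ is bounded for $\gamma\ge\gamma_0$. A user abstains if a confirmation fails.

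**Procedure.**

1. By binary search with quick tests, look for the first open clock segment. Call the result $j$.
2. If $j>1$, confirm the last channel of $C_{j-1}$ at strength $j\eta+5\ln L$. A user that continues is admitted to stage $j$.
3. Draw up to $40$ uniform segments of level $j$, and take as *target* the first that a quick test reports open. If there is none, the user is diverted. Its target is then $C_j$ with probability $\theta_j$ (heads), and otherwise a uniformly drawn segment of level $j+1$.
4. Run a binary search with quick tests in the target, treating position $0$ as occupied and the last position as vacant. If the target is open and the tests are correct, this returns a hole $y$ that is first in the segment or has an occupied predecessor.
5. Confirm the predecessor of $y$, if it has one, at strength $L-j\eta+5\ln L$. Select $y$.

There are at most $2\log_2L+O(1)$ quick tests, and when $\gamma<\sqrt L$ they cost $O(\ln^2L)=o(L/D)$ samples in all. The confirmations cost $(1+o(1))L/D+O(s_0)$. This gives the stated budget.

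**Regular arrivals.** A *skip* is the selection of a channel whose predecessor in its segment is vacant. A segment without skips fills from left to right, so it is full once it is closed.

The phase is now the index of the first open clock segment, and the run ends when there is none. Define regular arrivals and $G$ as before, replacing (R0) by two conditions.

- **(R4)** There have been at most $\epsilon n/L^2$ skips, and none in a clock segment.
- **(R5)** For every $j$, at most $M_j/L$ segments have appeared $w$ or more times among the first $\lfloor0.7h_j\rfloor$ draws from level $j$.

At a regular arrival in phase $j$, level $j+1$ has received at most

$$h_j/4+h_j/100+40h_{j+1}/100\le0.67h_{j+1}$$

draws. A closed segment has been drawn at least $w$ times or contains a skip. Only a fraction $O(1/L)$ of that level is therefore closed. The user then succeeds with probability $1-o(1)$, in $C_j$ or in level $j$ or $j+1$.

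Premature admissions to stage $j$ have intensity at most $11ne^{-j\eta}L^{-5}=O(h_jL^{-5})$. Hence (R2) is violated for a given $j$ with probability $O(L^{-4})$. The other three estimates in part 3 of Appendix B carry over, since closing $C_j$ without a skip takes exactly $w$ successful selections.

A stage-$j$ user skips with conditional probability at most $\beta_j=\epsilon e^{j\eta}L^{-5}$, which increases with $j$ and is $O(L^{-5})$. Skips by regular arrivals therefore have intensity $\sum_jO(h_j\beta_j)=O(\epsilon nL^{-4})$. A first skip in $C_j$ must be made by a stage-$j$ user in a phase at most $j$. Such skips have total intensity $\sum_jO(h_j\theta_j\beta_j)=O(L^{-3})$. By Markov's inequality, (R4) is violated with probability $o(1)$.

By Lemma 1, a given segment appears $w$ or more times among $\lfloor0.7h_j\rfloor$ draws with probability at most $(0.7e^{0.3})^w\le e^{-L/2}$. So (R5) is also violated with probability $o(1)$. Thus w.h.p. $G$ holds and (R4) still holds when the run ends.

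**Remaining holes.** On $G$, stage-$j$ users make at least $40h_j/20=2h_j$ draws from level $j$ during phase $j$. While a given segment of that level is open, each such draw leads to the filling of one of its holes with conditional probability at least $0.9/M_j$. By Lemma 1, the probability that $G$ holds and the segment is still open when phase $j$ ends is at most $(1.8e^{-0.8})^w\le\epsilon^2$.

When the run ends, w.h.p. the open segments of levels $1,\dots,J$ therefore contain $o(\epsilon n)$ channels. The segments with skips contain at most $w\epsilon n/L^2=o(\epsilon n)$ channels. At most $e^{-2}\epsilon n+O(L^2)$ channels lie outside these levels. Hence fewer than $\epsilon n$ holes remain. Every user that found more than $\epsilon n$ holes was a regular arrival, so the procedure is reliable. ∎
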